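\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\cG{\mathcal G}

\title{\bf Multi-step Screening with Limited Memory:\\ An Exponential Gap between Fixed and Random Reading Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A screening procedure for a sparse linear model reads the $p$ predictors repeatedly while remembering few of them. We show that the number of passes it needs depends strongly on the order of reading. Let $q$ be the sparsity, $\phi$ the restricted eigenvalue, and $R$ the ratio of the size of the response to a known lower bound on the nonzero coefficients. No upper eigenvalue bound is assumed. If that lower bound exceeds a multiple of $\sigma\phi^{-1}(\log p/n)^{1/2}$, a procedure that reads predictors at random returns the oracle least squares estimator in $O\{\phi^{-1/2}\log(R/\phi)\}$ passes, storing $\mathrm{poly}(q,R,1/\phi)$ columns. Under cyclic reading, every procedure with $o(p/q^5)$ bits of shared memory needs order $\min\{q,(q/\phi)^{1/3}\}$ passes on some Gaussian model with $R\le q$, at any sample size. For memory $p^\varepsilon$, in an ultrahigh-dimensional regime that we specify, the cube root is necessary for every deterministic order and is attained up to a logarithmic factor. In the same regime, the bound for random reading is optimal among all orders chosen independently of the data.
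\end{abstract}

\section{Introduction}
When predictors vastly outnumber observations, most of the work in variable selection is spent going through the predictors. Sure independence screening (Fan and Lv, 2008) does so once, but it misses relevant variables that are marginally uncorrelated with the response. Iterative screening and forward regression repair this with further passes. The guarantees of Wang (2009) and Zhang, Jiang and Lan (2018) use a number of passes that is polynomial in the ratio $R$ of the total signal to the weakest effect.

Yang, Zhu and George (2018) proposed a Multi-step Screening Procedure (MSP) that fits a Lasso and then deletes variables through a nested sequence of adaptive Lasso fits. Their aims were to recover the true model under a restricted eigenvalue condition alone, and to confine the use of all $p$ predictors to the first step. That step, however, is itself computed by many passes. This leaves open the question behind their method: how often must the predictors be read when only a restricted eigenvalue $\phi$ is available?

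We study this question for procedures that have much less memory than the design occupies, with no restriction on what they compute. The findings for a $q$-sparse model are as follows.
\begin{itemize}
\item[(1)] Reading predictors at random, one can obtain the oracle estimator in $O\{\phi^{-1/2}\log(R/\phi)\}$ passes. For fixed $\phi$, this needs signals only of the optimal order $\sigma(\log p/n)^{1/2}$.
\item[(2)] Reading them cyclically with $o(p/q^5)$ bits of shared memory, no procedure can safely discard most predictors before order $\min\{q,(q/\phi)^{1/3}\}$ passes. This holds with equal coefficients and no noise, and backward deletion does not avoid it.
\item[(3)] The cube root can be attained in any order, up to logarithmic factors.
\item[(4)] In the ultrahigh-dimensional regime of Corollary~\ref{cor}, no deterministic order improves on (2), and no order drawn independently of the data improves on (1), beyond constant factors.
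\end{itemize}
For fixed $\phi$ and $R$ polynomial in $q$, randomizing the order therefore reduces the cost from $q^{1/3}$ passes to $\log q$.

The procedures and related work are described in Section 2, and the results are stated in Section 3. All proofs are in the Supplementary Material that follows.

\section{Method}
Let $y=X\beta+\epsilon$, where $X$ is $n\times p$. The support $S$ of $\beta$ is nonempty and has at most $q$ elements, and $\beta_{\min}=\min_{j\in S}|\beta_j|$. We write $\|\cdot\|$ for the Euclidean norm and scale the data so that $\|X_j\|=1$ and $\epsilon\sim N(0,\sigma^2I/n)$. Put $f(b)=\frac12\|y-Xb\|^2$. The oracle estimator $b^*$ minimizes $f$ over vectors supported on $S$.

A procedure has free access to $y$ and to an unlimited random seed. It reads one column at a time, following a sequence of indices that we call its \emph{schedule}. The schedule may repeat indices but may not depend on the data. It is \emph{random} if it may depend on the seed, and \emph{deterministic} otherwise. A procedure with a deterministic schedule may still use the seed for other purposes. Every $p$ reads count as one \emph{pass}. A procedure has \emph{memory} $M$ if it carries $M$ bits from one read to the next.

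Our procedures take $q$, $\phi$ and a threshold $h>0$ as inputs. Define
\[
d_k=\frac{\|y\|}{2^k\sqrt\phi},\quad D_k=\sqrt\phi\,d_k,\quad
h_k=\max\Big(h,\frac{d_k}{\sqrt q}\Big),\quad
\lambda_k=\frac{\phi h_k}{100},\quad \ell_k=\frac{2d_k^2}{h_k},
\]
so that $\lambda_k\ell_k=D_k^2/50$. Let $K$ be the least positive integer with $d_K<h$. It is about $\log_2\{\|y\|/(h\sqrt\phi)\}$.
\begin{itemize}
\item Start from $a^{[0]}=0$.
\item For $k=0,\dots,K-1$, let $H=\{j:|a_j^{[k]}|>h_k\}$. Obtain $a^{[k+1]}$ by approximately minimizing
\[F_k(b)=f(b)+\lambda_k\|b_{H^c}\|_1\]
with one of the two scans below.
\item Return the least squares fit $\hat\beta$ on $\{j:|a_j^{[K]}|>h\}$.
\end{itemize}

\noindent\emph{Random scan.} Let $\gamma=\sqrt\phi$, $\theta=\gamma/p$ and $N=\lceil1000/\theta\rceil$. One run starts from $u=z=a^{[k]}$ and the working set $W=\mathrm{supp}(a^{[k]})$. It repeats the following $N$ times.
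\begin{itemize}
\item Replace $u$ by $(1-\theta)u+\theta z$. Read a uniformly random column $X_j$, and compute $g_j=\partial_jf\{(1-\gamma)u+\gamma z\}$.
\item If $j\notin W$ and $|g_j|\le2\lambda_k$, forget the column. Otherwise put $j$ in $W$, and replace $z_j$ by the minimizer over $t$ of
\[g_jt+\gamma(t-z_j)^2+\lambda_k1_{\{j\notin H\}}|t|.\]
\end{itemize}
The run returns the value of $x=(1-\gamma)u+\gamma z$ after a number of repetitions drawn uniformly from $\{0,\dots,N-1\}$. If more than $1600D_k^2/\lambda_k^2$ new variables enter $W$, the run is abandoned and returns $a^{[k]}$.

\medskip\noindent\emph{Fixed scan.} This scan works in any order. It projects out $X_H$ and minimizes $f$ subject to $\|b_{H^c}\|_1\le\ell_k$. Each pass samples predictors with probabilities that grow exponentially in their correlation with a working response. The sample then stands in for all $p$ predictors while the working response is updated. Part C of the supplement gives the details.

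\subsection{Relationship to other methods}
The outer steps combine the multi-stage relaxation of Zhang (2013) with a decreasing penalty as in Xiao and Zhang (2013). Unlike MSP, they allow a discarded variable to return.

The pass counts proved for hard thresholding and for folded concave penalties grow with the ratio of the upper to the lower sparse eigenvalue (Jain, Tewari and Kar, 2014; Fan et al., 2018). Acceleration gives the square root of this ratio for the Lasso (Lin and Xiao, 2015). With standardized columns the ratio can be of order $q/\phi$. The random scan builds on accelerated coordinate descent (Nesterov, 2012; Fercoq and Richt\'arik, 2015), which Tang et al.\ (2018) analyzed under restricted strong convexity. We add an admission rule that bounds the working set, and we prove exact oracle recovery.

The exponent of the fixed scan corresponds to the exponent $2/3$ known for ball-oracle acceleration (Carmon et al., 2020) and for matrix games accessed through matrix--vector products (Kornowski and Shamir, 2025; Karmarkar, O'Carroll and Sidford, 2026). Its analysis uses the proximal movement bounds of that literature and the ball-step inequality of Gruntkowska et al.\ (2025).

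Sun and Ye (2021) separated cyclic from randomized coordinate descent. Chen, Luo and Zhang (2017) proved round lower bounds for a restricted family of algorithms on data partitioned by features. Our lower bounds apply to all procedures within the memory limit, and they differ from those of Steinhardt and Duchi (2015), where observations are streamed. The hard designs are statistical versions of the chain function of Nesterov (2004). The proofs adapt pointer chasing (Nisan and Wigderson, 1993; Chakrabarti, Cormode and McGregor, 2008) and the grouping of inputs by access pattern (Alon and Maass, 1988; Beame et al., 2003).

\section{Theoretical results}
Throughout, $C$ denotes a sufficiently large absolute constant and $0<\delta\le1/4$. The upper bounds use two conditions on a fixed design.
\begin{enumerate}
\item[](C.1) Signal strength: $\beta_{\min}\ge3h$ and $h\ge200\,\sigma\phi^{-1}\{2\log(2p/\delta)/n\}^{1/2}$.
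\item[](C.2) Restricted eigenvalue: $\|Xv\|^2\ge\phi\|v\|^2$ whenever $\|v_{S^c}\|_1\le50\sqrt q\,\|v\|$.
\end{enumerate}
Condition (C.2) forces $\phi\le1$. Its cone is larger than that of Yang, Zhu and George (2018). For Gaussian designs it holds at the usual sample size, as shown in Part F. Condition (C.1) does not involve $q$.

\begin{prop}\label{prop}
Under (C.1) and (C.2), the following holds with probability at least $1-\delta$ over the noise. If
\begin{equation}\label{goal}
F_k(a^{[k+1]})\le f(b^*)+D_k^2/10
\end{equation}
for all $k<K$, then $\hat\beta=b^*$ and $\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta)$.
\end{prop}

We call this conclusion \emph{exact recovery}.

\begin{thm}[Random order]\label{rand}
Assume (C.1) and (C.2).
\begin{enumerate}
\item[(a)] At each step, make $\lceil4\log(K/\delta)\rceil$ runs of the random scan and keep the output with the smallest $F_k$. Exact recovery holds with probability at least $1-2\delta$. The procedure makes at most $C\phi^{-1/2}K\log(K/\delta)$ passes and stores at most $CKq/\phi$ columns.
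\item[(b)] A variant has the same guarantee with at most $C\phi^{-1/2}\{K+\log(1/\delta)\}$ passes, storing at most $(2^K/\delta)^Cq/\phi$ columns.
\end{enumerate}
\end{thm}

\begin{rmk}
In (a), a read costs $O(n)$ arithmetic operations if one maintains $Xu$ and $Xz$ and stores $u-z$ as a scalar times a vector. Apart from the final fit, the running time is thus $O\{np\,\phi^{-1/2}K\log(K/\delta)\}$.
\end{rmk}

\begin{thm}[Any order]\label{fixed}
Assume (C.1) and (C.2), and let $1\le\rho\le\log p$. Suppose each pass presents all columns, in any order. With probability at least $1-2\delta$, the fixed scan gives exact recovery within
\[CK(q/\phi)^{1/3}(\rho^{-1}\log p)^{2/3}\]
passes, storing $e^{4\rho}\,\mathrm{poly}\{q/\phi,\log p,K,\log(1/\delta)\}$ columns.
\end{thm}

\begin{rmk}\label{bits}
The state of either procedure can be recomputed from $y$, the seed, and the stored columns with labels recording when they were taken. To count bits, round each column on arrival to a unit vector within distance $\varepsilon_0\le(\phi/800)\min(q^{-1/2},h/\|\beta\|_1)$. This takes $O\{n\log(n/\varepsilon_0)\}$ bits per column. The rounded design satisfies (C.2) with $\phi/2$, and the response acquires an extra error of norm at most $\phi h/800$. If 200 is replaced by 800 in (C.1), the event \eqref{noise} below still holds with $\phi/2$, so both theorems apply.
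\end{rmk}

For the lower bounds, let $\cG(q,\phi,R)$ be the following class of models. The rows of $\sqrt nX$ are independent $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and smallest eigenvalue at least $\phi$. The coefficients satisfy $|S|\le q$, $\beta_{\min}\ge1$ and $\beta^\T\Sigma\beta\le R^2$. Put
\[
L_1=\Big\lfloor\tfrac13\min\{q,(q/\phi)^{1/3}\}\Big\rfloor,\qquad
L_2=\Big\lfloor\min\Big\{q,\frac{\log R}{3\sqrt\phi}\Big\}\Big\rfloor .
\]
In the next two theorems, $\phi\le1/8$ and $M\ge1$, while $n\ge1$ and $\sigma\ge0$ are arbitrary.

For the cyclic schedule $1,\dots,p,1,\dots,p,\dots$ we allow more than $M$ bits. The procedure may also keep an unlimited private record for each variable, accessible only while that variable is read. Whether a variable belongs to the output $\hat S$ may depend on its record as well as on $y$, the seed and the $M$ shared bits.

\begin{thm}[Cyclic order]\label{cyclic}
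Let $R\ge q$ and $L_1\ge3$. For every such procedure that makes at most $L_1-2$ passes, some model in $\cG(q,\phi,R)$, with all nonzero coefficients equal, has
\[P(S\subseteq\hat S)\le 4E|\hat S|/p+(q^5M/p)^{1/2}.\]
\end{thm}

\begin{rmk}
Private records can hold coefficients, adaptive weights and deletion flags. The theorem therefore covers cyclic coordinate descent, forward regression and iterative screening, provided their residuals and selected columns fit in the shared memory. It also covers MSP computed by cyclic coordinate descent. Suppose a deletion procedure retains $S$ with probability $0.9$ throughout the class, and $M=o(p/q^5)$. Take $\hat S$ to be its survivors after $L_1-2$ passes. On some model their expected number is eventually at least $p/5$, so skipping deleted variables saves only a constant factor during those passes.
\end{rmk}

\begin{thm}[General schedules]\label{general}
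Consider a procedure with memory $M$, without private records, that outputs at most $M$ variables. Suppose that either
\begin{enumerate}
\item[(a)] its schedule is deterministic, $R\ge q$ and $L=L_1$; or
\item[(b)] its schedule is random and $L=L_2$.
\end{enumerate}
If $L\ge20$, $M\le p\exp(-CL^2\log L)$, and the procedure makes at most $L/10$ passes, then $P(S\subseteq\hat S)<1/2$ for some model in $\cG(q,\phi,R)$.
\end{thm}

To combine the bounds, fix $\varepsilon\in(0,1)$. Consider procedures with memory $p^\varepsilon$ that output at most $n$ variables and retain $S$ with probability at least $1/2$ throughout $\cG(q,\phi,R)$. Let $T_{\rm rand}$ and $T_{\rm det}$ be the least number of passes that they need with random and deterministic schedules.

\begin{coro}\label{cor}
Let $q\to\infty$, with $\phi\le1/8$, $R\ge\max(q,1/\phi,\sigma)$, $q\ge\phi^{-1/2}\log R$ and $n\ge C(q/\phi+\sigma^2/\phi^2)\log p$. Suppose $\log n+L^2\log L=o(\log p)$ for $L=\max(L_1,L_2)$. Then, with constants depending only on $\varepsilon$,
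\[
T_{\rm rand}\asymp\phi^{-1/2}\log R,\qquad
(q/\phi)^{1/3}\lesssim T_{\rm det}\lesssim(q/\phi)^{1/3}\log R .
\]
The upper bounds are achieved with exact recovery.
\end{coro}

\begin{rmk}
For example, fix $\phi\le1/8$ and $\sigma$, and let $p=\exp(n^{c_1})$ and $q=R=n^{c_2}$, where $c_1+c_2<1$ and $0<2c_2<3c_1$. Then $T_{\rm rand}\asymp\log n$, whereas $T_{\rm det}=n^{c_2/3+o(1)}$.
\end{rmk}

\begin{rmk}
Apart from deletion in Theorem~\ref{cyclic}, the lower bounds do not cover procedures that use the data to decide which column to read next. We also do not know whether a single random permutation, reused in every pass, attains the rate of Theorem~\ref{rand}.
\end{rmk}

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\subsection*{A. Proof of Proposition \ref{prop}}
Let $\xi=X^\T(y-Xb^*)$, so that $\xi_S=0$. For $j\notin S$, $\xi_j$ is centered normal with variance at most $\sigma^2/n$. For $j\in S$, $b_j^*-\beta_j$ is centered normal with variance at most $\sigma^2/(n\phi)$. By (C.1) and a union bound, with probability at least $1-\delta$,
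\begin{equation}\label{noise}
\|\xi\|_\infty\le\phi h/200,\qquad \min_{j\in S}|b_j^*|\ge2h,\qquad \mathrm{sign}(b^*)=\mathrm{sign}(\beta).
\end{equation}
We work on this event in Parts A--C. Call a vector $a$ \emph{valid at level $k$} if $v=a-b^*$ satisfies
\[\|v\|\le d_k,\qquad\|Xv\|\le D_k,\qquad\lambda_k\|v_{S^c}\|_1\le D_k^2 .\]
Within one step we drop the index $k$ from $d,D,\lambda$ and $F$.

\begin{lem}\label{outer}
Let $a$ be valid at level $k$, and define $H$ and $F$ from $a$. Then:
\begin{enumerate}
\item[(i)] $\|b^*_{H^c}\|_1\le\ell_k$ and $F(a)\le f(b^*)+3D^2$;
\item[(ii)] $F(b)\ge f(b^*)-D^2/20000$ for every $b$;
\item[(iii)] every $b$ with $F(b)\le f(b^*)+D^2/10$ is valid at level $k+1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $v=a-b^*$. On $H\setminus S$ we have $|v_j|>h_k$, so $|H\setminus S|\le d^2/h_k^2$. The same bound holds for $|S\setminus H|$. Indeed, either $d^2/h_k^2=q$, or $h_k=h$ and $|v_j|\ge h$ on $S\setminus H$. Hence
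\[\|b^*_{H^c}\|_1\le h_k|S\setminus H|+\|v_{S\setminus H}\|_1\le2d^2/h_k=\ell_k.\]
For any $b$ and $w=b-b^*$, we have $f(b)-f(b^*)=\frac12\|Xw\|^2-\xi^\T w$ and $|\xi^\T w|\le\frac\lambda2\|w_{S^c}\|_1$. Taking $b=a$ gives
\[F(a)-f(b^*)\le\tfrac12D^2+\tfrac32\lambda\|v_{S^c}\|_1+\lambda h_k|S\setminus H|\le3D^2.\]
This proves (i).

Next, $\|b_{H^c}\|_1\ge\|w_{S^c}\|_1-\|w_{H\setminus S}\|_1$ and $\lambda\|w_{H\setminus S}\|_1\le\phi d\|w\|/100$. Therefore
\begin{equation}\label{basic}
F(b)-f(b^*)\ge\tfrac12\|Xw\|^2+\tfrac\lambda2\|w_{S^c}\|_1-\phi d\|w\|/100 .
\end{equation}
Put $t=\|w\|/d$. If $w$ lies in the cone of (C.2), the first term is at least $D^2t^2/2$. Otherwise the second is at least $D^2t/4$, because $h_k\sqrt q\ge d$. The right side of \eqref{basic} is thus at least
\[D^2\{\min(t^2/2,\,t/4)-t/100\}.\]
This is at least $-D^2/20000$, which proves (ii). It exceeds $D^2/10$ when $t\ge1/2$. So $t<1/2$ in (iii), and \eqref{basic} then gives $\|Xw\|^2+\lambda\|w_{S^c}\|_1\le D^2/4$. Since $\lambda_{k+1}\le\lambda_k$, (iii) follows.
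\end{proof}

The zero vector is valid at level 0, by $\|Xb^*\|\le\|y\|$ and (C.2). Induction on \eqref{goal} gives $\|a^{[K]}-b^*\|<h$. By \eqref{noise}, the coordinates of $a^{[K]}$ that exceed $h$ in absolute value are exactly $S$. \qed

\subsection*{B. Proof of Theorem \ref{rand}}
\begin{lem}\label{run}
A run of the random scan from a vector valid at level $k$ achieves \eqref{goal} with probability at least $1/4$.
\end{lem}

\begin{proof}
Consider all $N$ repetitions, without abandonment. Let $\lambda_{(j)}=\lambda1_{\{j\notin H\}}$, $\psi(b)=\sum_j\lambda_{(j)}|b_j|$ and $F_-=f(b^*)-D^2/20000$. Define
\[V=f(x)+(1-\gamma)\psi(u)+\gamma\psi(z)-F_-,\qquad\Phi=V+\gamma^2\|z-b^*\|^2.\]
By convexity and Lemma~\ref{outer}, $V\ge F(x)-F_-\ge0$, and initially $\Phi\le5D^2$.

Mark updated quantities by $+$. The gradient $g$ is evaluated at
\[w=(1-\gamma)u^++\gamma z=(1-\theta)x+\theta z.\]
With $\Delta=z_j^+-z_j$, we have $f(x^+)=f(w)+\gamma g_j\Delta+\gamma^2\Delta^2/2$. Moreover,
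\[g_jz_j^++\lambda_{(j)}|z_j^+|+\gamma\Delta^2+\gamma(z_j^+-b_j^*)^2\le g_jb_j^*+2\lambda_{(j)}|b_j^*|+\gamma(z_j-b_j^*)^2.\]
If $z_j$ is updated, this follows from strong convexity of the function minimized. If the column is forgotten, it follows from $z_j=z_j^+=0$, $j\notin H$ and $|g_j|\le2\lambda$.

Multiply by $\gamma$ and average over $j$. Conditionally on the past,
\begin{align*}
E(\Phi^++\gamma^2\Delta^2/2)\le{}& f(w)+\theta g^\T(b^*-z)+(1-\gamma)\psi(u^+)+(\gamma-\theta)\psi(z)\\
&+2\theta\psi(b^*)-F_-+\gamma^2\|z-b^*\|^2 .
\end{align*}
Convexity of $f$ and $\psi$ gives
\begin{align*}
f(w)+\theta g^\T(b^*-z)&\le(1-\theta)f(x)+\theta f(b^*),\\
(1-\gamma)\psi(u^+)+(\gamma-\theta)\psi(z)&\le(1-\theta)\{(1-\gamma)\psi(u)+\gamma\psi(z)\}.
\end{align*}
Also $2\psi(b^*)\le2\lambda\ell_k=D^2/25$. Hence
\[E(\Phi^++\gamma^2\Delta^2/2)\le\Phi-\theta V+0.041\,\theta D^2.\]
When a new variable enters $W$, we have $|\Delta|>\lambda/(2\gamma)$. Let $A$ count these admissions. Summing over the repetitions,
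\[\theta\sum_{t<N}EV_t+\frac{\lambda^2}8EA\le(5+0.041N\theta)D^2.\]
Since $1000\le N\theta\le1001$, the returned iterate has $EV\le0.046D^2$, and $EA\le400D^2/\lambda^2$. By Markov's inequality, $V>D^2/10$ has probability at most $0.46$, and abandonment has probability at most $1/4$.
\end{proof}

For (a), a step from a valid vector fails with probability at most $(3/4)^{4\log(K/\delta)}\le\delta/K$. A run uses $O(\phi^{-1/2})$ passes and adds $O(D^2/\lambda^2)=O(q/\phi)$ columns. Only the columns of the winning runs and of the current run are stored. Proposition~\ref{prop} completes the proof.

For (b), maintain a list of vectors labelled by levels, initially the zero vector at level 0. In each round of $N$ reads, every listed vector of level $k<K$ starts one run, all on the same reads. Its output joins the list at level $k+1$. Until the list contains a valid vector at level $K$, the highest level with a valid vector increases in each round with conditional probability at least $1/4$. By a Chernoff bound, level $K$ is reached within $r=\lceil8K+32\log(1/\delta)\rceil$ rounds, except with probability $e^{-r/32}\le\delta$. The list has at most $2^r$ entries.

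Threshold each vector of level $K$ at $h$. One of the resulting sets is $S$. Among those sets $A$ with $|A|\le q$, choose the minimizer of
\[\min_{\mathrm{supp}(b)\subseteq A}f(b)+\phi h^2|A|/2.\]
For $b$ supported on such an $A$, the vector $w=b-b^*$ lies in the cone of (C.2). By \eqref{noise},
\[f(b)-f(b^*)\ge\frac\phi2\|w\|^2-\frac{\phi h}{200}\|w_{A\setminus S}\|_1\ge2\phi h^2|S\setminus A|-\frac{\phi h^2}{80000}|A\setminus S|.\]
So $S$ is the unique minimizer. \qed

\subsection*{C. The fixed scan and the proof of Theorem \ref{fixed}}
\begin{lem}\label{hull}
Let $u_1,\dots,u_N\in\mathbb R^n$ lie within distance $\ell\ge1$ of a point $z$, and let $\hat r$ be the shortest vector in their convex hull. Suppose we know $r_0$ with $\|r_0-\hat r\|\le2$. For $1\le\rho\le\log N$, put $T=\lceil(\ell\rho^{-1}\log N)^{2/3}\rceil$. With probability at least $1-\delta$, one can find in $CT$ passes a convex combination $r$ of stored points with
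\[\tfrac12\|r\|^2\le\tfrac12\|\hat r\|^2+1/50.\]
Each pass stores at most $m=\lceil Ce^{4\rho}\ell^2T\log(2T/\delta)\rceil$ points.
\end{lem}

\begin{proof}
Set $\alpha=10^{-4}$, $\nu=\alpha T$, $c=\nu^{-1}\log N$, $\tau=\alpha/\sqrt T$ and $\eta=\tau/4$. Then $c\ell\tau\le\rho$. The function
\[\Psi(\theta)=-\log\Big(N^{-1}\sum_ie^{-\theta^\T u_i}\Big)\]
is concave. Its gradient $g(\theta)$ is the mean of the points under the distribution $P_\theta$ with weights proportional to $e^{-\theta^\T u_i}$. One pass yields $m$ independent draws from $P_\theta$: for each draw, add independent Gumbel variables to the log weights and keep the current maximizer.

Let $\theta_0=0$. For $t=1,\dots,T$, define
\[G_t(r)=g(\theta_{t-1}+cr)-r-\nu(r-r_{t-1}).\]
We will find $r_t$ with $\|G_t(r_t)\|\le\eta$, and then set $\theta_t=\theta_{t-1}+cr_t$.

\smallskip\noindent\emph{Step 1: properties of such a sequence.} Write $g_t=g(\theta_t)$, $s_t=r_t-\hat r$ and $\chi_t=(g_t-\hat r)^\T\hat r$. Optimality of $\hat r$ gives $\chi_t\ge0$. By concavity,
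\[c\sum_tg_t^\T r_t\le\Psi(\theta_T)\le\log N+\min_i\theta_T^\T u_i\le\log N+\theta_T^\T\hat r.\]
Thus $\sum_t(g_t-\hat r)^\T r_t\le\nu$. Also
\begin{equation}\label{gt}
g_t-\hat r=s_t+\nu(s_t-s_{t-1})+G_t(r_t).
\end{equation}
Substitute \eqref{gt} into $(g_t-\hat r)^\T r_t=\chi_t+(g_t-\hat r)^\T s_t$ and telescope:
\begin{equation}\label{energy}
\sum_t\Big(\chi_t+\tfrac12\|s_t\|^2+\tfrac\nu2\|r_t-r_{t-1}\|^2\Big)+\tfrac\nu2\|s_T\|^2\le\nu+\tfrac\nu2\|s_0\|^2+\tfrac12T\eta^2\le4\nu .
\end{equation}
In particular, $\sum_t\|r_t-r_{t-1}\|^2\le8$. Let $\bar g=T^{-1}\sum_tg_t$. Averaging \eqref{gt} and using \eqref{energy} gives $\|\bar g-\hat r\|\le\sqrt{8\alpha}+5\alpha+\eta\le3\sqrt\alpha$. Hence
\begin{equation}\label{gap}
\tfrac12\|\bar g\|^2-\tfrac12\|\hat r\|^2=T^{-1}\sum_t\chi_t+\tfrac12\|\bar g-\hat r\|^2\le8.5\alpha .
\end{equation}

\noindent\emph{Step 2: one pass approximates $G_t$ on a ball.} Given a center $r'$, draw $m$ points from $P_{\theta_{t-1}+cr'}$. Let $E$ and $\hat E$ denote expectation under this law and under the sample. Put $\zeta=(u-z)/\ell$ and $\omega=-c\ell(r-r')$. For $\|r-r'\|\le\tau$, we have $\|\omega\|\le\rho$ and
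\[g(\theta_{t-1}+cr)=z+\ell\,E(\zeta e^{\omega^\T\zeta})/E(e^{\omega^\T\zeta}).\]
Replacing $E$ by $\hat E$ defines $\hat G_t$. Both $G_t$ and $\hat G_t$ are gradients of 1-strongly concave functions. Since $\|\zeta\|\le1$, on the ball we have $\|\hat G_t-G_t\|\le\ell e^\rho\Xi$, where
\[\Xi=\sup_{\|\omega\|\le\rho}\big\{\|(\hat E-E)\zeta e^{\omega^\T\zeta}\|+|(\hat E-E)e^{\omega^\T\zeta}|\big\}.\]
Each tensor $(\hat E-E)\zeta^{\otimes i}$ has expected Frobenius norm at most $m^{-1/2}$. Expanding the exponential shows that $\Xi$ has mean at most $2e^\rho/\sqrt m$. Changing one draw changes $\Xi$ by at most $4e^\rho/m$. By McDiarmid's inequality and the choice of $m$, with probability at least $1-\delta/2$ each of the first $33T/\alpha^2$ passes satisfies $\|\hat G_t-G_t\|\le\eta$ on its ball. Call such a pass accurate.

\smallskip\noindent\emph{Step 3: finding $r_t$.} Start with $r'=r_{t-1}$. Make a pass, and let $r''$ maximize over the ball the concave function whose gradient is $\hat G_t$. If $r''$ is interior, accept it as $r_t$. Otherwise move the center to $r''$ and repeat.

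Suppose the passes are accurate, and let $r^\circ$ be the zero of $G_t$. An accepted point has $\|G_t(r_t)\|\le\eta$, and hence $\|r_t-r^\circ\|\le\eta$. At a boundary point, $\hat G_t(r'')$ is a nonnegative multiple of $r''-r'$, and
\[\hat G_t(r'')^\T(r^\circ-r'')\ge\|r^\circ-r''\|^2-\eta\|r^\circ-r''\|.\]
So either $\|r^\circ-r''\|\le\eta$ or $(r''-r')^\T(r^\circ-r'')>0$. In both cases this inner product is at least $-\eta\tau$, which gives
\[\|r^\circ-r''\|^2\le\|r^\circ-r'\|^2-\tau^2/2.\]
Finding $r_t$ therefore takes at most
\[1+2\|r^\circ-r_{t-1}\|^2/\tau^2\le5/4+4\|r_t-r_{t-1}\|^2/\tau^2\]
passes. By Step 1 the total is at most $5T/4+32T/\alpha^2$. This count also bounds any unfinished sequence of accurate passes, since it could be completed using the exact $G_t$. The passes covered by Step 2 are thus sufficient.

\smallskip\noindent\emph{Step 4: the output.} In one more pass, draw $\lceil\log_2(2/\delta)\rceil$ independent samples of size $\lceil\ell^2/\alpha\rceil$ from $T^{-1}\sum_tP_{\theta_t}$. For the mean $r$ of one sample, $\frac12\|r\|^2-\frac12\|\hat r\|^2$ is nonnegative. By \eqref{gap}, its expectation is at most $9\alpha$. It is therefore at most $1/50$ with probability at least $1/2$. Return the shortest sample mean.
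\end{proof}

Now let $a$ be valid at level $k<K$, and let $\Pi$ project onto the orthogonal complement of the span of $X_H$. Apply Lemma~\ref{hull}, with failure probability $\delta/K$, to the $2p$ points $\Pi(y\pm\ell_kX_j)/D$. Since $h_k\le d\le h_k\sqrt q$, the radius $\ell=\ell_k/D$ lies in $[2,2(q/\phi)^{1/2}]$.

After fitting the coefficients in $H$, each point of the hull equals $(y-Xb)/D$ for some $b$ with $\|b_{H^c}\|_1\le\ell_k$. The shortest corresponds to a minimizer $\hat b$ of $f$ under this constraint. By Lemma~\ref{outer}(i), $f(\hat b)\le f(b^*)$, so $F(\hat b)\le f(b^*)+D^2/50$. Part (iii) then gives $\|X(\hat b-b^*)\|\le D/2$. Hence $r_0=(y-Xa)/D$ is within $3/2$ of $\hat r$.

The output of the lemma gives a vector $b$ with $F(b)\le f(b^*)+D^2/25$, which implies \eqref{goal}. Summing the passes over the $K$ steps and applying Proposition~\ref{prop} proves the theorem. \qed

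\subsection*{D. A communication lemma}
Let $Z_0,\dots,Z_L$ be random matrices such that $Z_t$ is independent of $(Z_0,\dots,Z_{t-2})$ for $t\ge2$. Let $\mu_t$ be the law of $Z_t$. There are $L$ players, all of whom know $Z_0$. Player $t$ holds $N_t\ge N$ items. The item at a uniform position $J_t$ is $Z_t$, and the others have law $\mu_t$. The positions and the other items are independent of one another and of $Z=(Z_0,\dots,Z_L)$.

The players speak in a fixed order, using messages of fixed lengths and $B$ bits in total. Each message is a function of $Z_0$, the speaker's items and the earlier messages.

\begin{lem}\label{chain}
Suppose $1,2,\dots,L-1$ is not a subsequence of the speaking order. Let $\hat J\subseteq\{1,\dots,N_L\}$ be a function of $Z_0$, the messages and the items of player $L$. Then
\[P(J_L\in\hat J)\le E|\hat J|/N_L+2L(B/N)^{1/2}.\]
\end{lem}

\begin{proof}
We suppress dependence on $Z_0$. For a partial transcript $\pi$, let $A_t(\pi)$ be the set of arrays of items consistent with the messages of player $t$ in $\pi$. Let $w_t(\pi)$ be its probability under $\mu_t^{N_t}$, and let $w_t(\pi\mid j,z)$ be that probability with item $j$ set to $z$. The arrays are independent given $(J,Z)$, so
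\[P(\pi\mid J,Z)=\prod_tw_t(\pi\mid J_t,Z_t).\]

Let $\tau_0=0$, and let $\tau_t$ be the first turn of player $t$ after $\tau_{t-1}$, or infinity if there is none. Let $\pi^t$ consist of the messages before turn $\tau_{t-1}$. Thus $\pi^1$ is empty and $\pi^L$ is the whole transcript.

Define a second law $Q$ with the same distribution of $(J,Z)$. During $\pi^t$, player $t$ speaks from an independent array $U^t\sim\mu_t^{N_t}$. Its message probabilities are then successive ratios of $w_t(\cdot)$. Afterwards it uses successive ratios of $w_t(\cdot\mid J_t,Z_t)$, or a constant message if the denominator vanishes. Put
\[f_t(j,z)=w_t(\pi^t\mid j,z)/w_t(\pi^t).\]
The ratios telescope, so $P(\pi\mid J,Z)=Q(\pi\mid J,Z)\prod_tf_t(J_t,Z_t)$ wherever $Q(\pi\mid J,Z)>0$. Therefore
\[\mathrm{TV}(P,Q)=E_Q\Big\{1-\prod_tf_t(J_t,Z_t)\Big\}_+\le\sum_tE_Q\{1-f_t(J_t,Z_t)\}_+ .\]

We have $f_1=1$. Let $t\ge2$. Any turn of player $t-1$ before $\tau_{t-1}$ is also before $\tau_{t-2}$. Hence, during $\pi^t$, every player $s\ge t-1$ speaks from $U^s$. It follows that $(Z_0,\pi^t)$ is independent of $(J_t,Z_t)$ under $Q$.

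Given $(Z_0,\pi^t)$, the array $U^t$ has law $\mu_t^{N_t}$ conditioned on $A_t(\pi^t)$. Its $j$th item has density $f_t(j,\cdot)$ with respect to $\mu_t$. Since the items are independent beforehand, their mutual information with the transcript satisfies
\[\sum_jI(U^t_j;\pi^t\mid Z_0)\le I(U^t;\pi^t\mid Z_0)\le B\log2.\]
The inequalities of Pinsker and Jensen now give
\[E_Q\{1-f_t(J_t,Z_t)\}_+\le\{B\log2/(2N_t)\}^{1/2}\le(B/N)^{1/2}.\]

Let $Q'$ be the $Q$-law of $(Z_0,\pi^L,J_L,Z_L)$ multiplied by the density $f_L(J_L,Z_L)$. It is within $L(B/N)^{1/2}$ of the corresponding $P$-law in total variation. Extend both laws by drawing the array of player $L$ from $\mu_L^{N_L}$, with item $J_L$ set to $Z_L$, conditioned on $A_L(\pi^L)$. For $P$ this reproduces the true joint law.

For $Q'$, given $(Z_0,\pi^L,J_L)$, the resulting array has law $\mu_L^{N_L}$ conditioned on $A_L(\pi^L)$. So $J_L$ is uniform and independent of everything that determines $\hat J$. The variable $1_{\{J_L\in\hat J\}}-|\hat J|/N_L$ lies in $[-1,1]$ and has mean zero under $Q'$. The lemma follows.
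\end{proof}

\subsection*{E. Proofs of Theorems \ref{cyclic} and \ref{general}}
We describe two constructions through one row of $\sqrt n(X,y)$. In each, $Z_0$ is the response vector and $Z_t$ is the $t$th group of relevant columns. The independence required in Part D is immediate from the definitions.

\medskip\noindent\emph{Construction 1.} Let $L=L_1$ and $\kappa=\max(2,\lceil8\phi L^2\rceil)$. Then $\kappa L\le8\phi L^3+2L\le q$. Take independent centered normal variables $G_0,\dots,G_{L-1}$, where $G_0$ has variance $1/(4L)$ and the others have variance $1/4$. Set $G_L=0$. Group $t$ consists of
\[x_{t,i}=G_{t-1}-G_t+e_{t,i},\qquad i=1,\dots,\kappa .\]
The vectors $e_t\sim N\{0,\omega_t(I-\mathbf1\mathbf1^\T/\kappa)\}$ are independent of each other and of the $G$'s. We choose $\omega_t$ so that $x_{t,i}$ has unit variance, which gives $\omega_t\ge1/2$. All $\kappa L$ coefficients equal one. The signal is then $\kappa G_0$, whose variance is at most $q^2$.

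For a vector $v$ with blocks $v_t$, let $s_t=\mathbf1^\T v_t$ and $A=s_1^2/L+\sum_{t<L}(s_{t+1}-s_t)^2$. By Cauchy--Schwarz, $s_t^2\le2LA$ for every $t$. Hence
\begin{align*}
\mathrm{var}(v^\T x)&=\frac A4+\sum_t\omega_t\|v_t-s_t\mathbf1/\kappa\|^2\\
&\ge\frac{\kappa}{8L^2}\sum_t\frac{s_t^2}\kappa+\frac12\sum_t\|v_t-s_t\mathbf1/\kappa\|^2\ge\phi\|v\|^2 .
\end{align*}

\noindent\emph{Construction 2.} Let $L=L_2$ and $\vartheta=1-\sqrt{2\phi}$, so that $\vartheta\ge e^{-3\sqrt\phi}$. Take independent standard normal $G_0,\dots,G_{L-1}$. Each group is one standard normal variable:
\[x_t=(G_{t-1}-\vartheta G_t)/(1+\vartheta^2)^{1/2}\quad(t<L),\qquad x_L=G_{L-1}.\]
The signal is
\[\vartheta^{1-L}G_0=(1+\vartheta^2)^{1/2}\sum_{t<L}\vartheta^{t-L}x_t+x_L.\]
Its coefficients are at least one, and its standard deviation is at most $R$. The map from $G$ to $x$ is the identity minus $\vartheta$ times a shift, followed by a diagonal scaling with entries at least $2^{-1/2}$. The smallest eigenvalue of the covariance is therefore at least $(1-\vartheta)^2/2=\phi$.

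\medskip
In either construction, we may add irrelevant variables that are independent standard normals or independent copies of single groups. The model stays in $\cG(q,\phi,R)$, provided $R\ge q$ in Construction 1. Below we place the relevant groups at random. A bound on the average over placements implies the same bound for some fixed model.

\begin{proof}[Proof of Theorem \ref{cyclic}]
The claim is trivial if $p<2q$. Otherwise use Construction 1, with
\[N_L=\lfloor p/(2\kappa)\rfloor\ge p/(4\kappa),\qquad N_t=\lfloor p/(2\kappa L)\rfloor\ge p/(4q)\quad(t<L).\]
Block $t$ contains $Z_t$ at a uniform position among $N_t-1$ independent copies. Store the blocks in the order $L,L-1,\dots,1$, followed by independent normal columns. Condition on these extra columns and on the seed.

Player $t$ simulates the procedure on block $t$, maintains its private records, and announces the shared state at the end of the block. Player 1 also handles the extra columns. The speaking order consists of at most $L-2$ decreasing runs, so it does not contain $1,\dots,L-1$. Also $B\le L^2M$.

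Let $\hat J$ list the groups of block $L$ that lie wholly in $\hat S$. Then $|\hat J|\le|\hat S|/\kappa$, and $S\subseteq\hat S$ implies $J_L\in\hat J$. Lemma~\ref{chain} gives
\[P(S\subseteq\hat S)-4E|\hat S|/p\le4L^2(qM/p)^{1/2}\le(q^5M/p)^{1/2},\]
since $L\le q/3$.
\end{proof}

For Theorem~\ref{general}, prepend one full pass whose columns are ignored. The schedule then contains every index and has length at most $Tp$, where $T=0.15L$. The assumption on $M$ implies $p\ge L^4$. Cut the schedule into $r=L^4$ consecutive segments, each of length at most $2Tp/r$. The \emph{pattern} of an index is the set of segments that read it. Its \emph{class} is the set of indices with the same pattern.

\begin{lem}\label{patterns}
Fix the schedule, and let $J_1,\dots,J_L$ be independent uniform indices. With probability at least $0.85$:
\begin{enumerate}
\item[(i)] their patterns are pairwise disjoint;
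\item[(ii)] each of their classes has at least $p/\{20L(r+1)^{3L^2}\}$ members;
\item[(iii)] there are no segments $s_1<\dots<s_{L-1}$ with $s_t$ in the pattern of $J_t$ for every $t<L$.
\end{enumerate}
\end{lem}

\begin{proof}
Property (i) fails with probability at most $\binom L2r(2T/r)^2\le0.045$.

A uniform index has expected pattern size at most $T$. So, except with probability $0.05$, all $L$ patterns have size at most $3L^2$. There are at most $(r+1)^{3L^2}$ such patterns. Those whose classes violate (ii) cover at most $p/(20L)$ indices. Thus (ii) fails with probability at most $0.1$.

If (iii) fails, then $J_1,\dots,J_{L-1}$ is a subsequence of the schedule. This has probability at most
\[\binom{\lfloor Tp\rfloor}{L-1}p^{1-L}\le\{eT/(L-1)\}^{L-1}\le0.43^{19}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Properties (i)--(iii) depend only on the classes. Suppose we have $L$ classes with these properties. Give class $t$ to player $t$, and condition on the seed and on all columns outside the classes.

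By (i), each segment reads the columns of at most one player. That player simulates the segment and announces the resulting state. A segment that involves no player can be simulated by everyone. This protocol has $B\le rM$, and by (iii) it satisfies the hypothesis of Lemma~\ref{chain}.

For (a), the schedule is known in advance, so we may fix classes with (i)--(iii). Split each class into groups of $\kappa\le L^2+2$ indices. Using Construction 1, put $Z_t$ in a uniform group of class $t$, and independent copies in its other groups. Fill all remaining indices with independent normal columns, and condition on these too. By (ii), each player has at least $N\ge p\exp(-C'L^2\log L)$ items, for an absolute constant $C'$. For $C$ large enough, Lemma~\ref{chain} gives
\begin{equation}\label{last}
P(S\subseteq\hat S)\le M/N+2L(rM/N)^{1/2}\le1/4 .
\end{equation}

For (b), draw $J_1,\dots,J_L$ uniformly and independently of the seed. Put the variables of Construction 2 at these indices, and independent normal columns elsewhere. If two indices coincide, use any model in the class; property (i) fails in that case.

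Condition on the seed and on the classes of the $J_t$. When (i)--(iii) hold, the $J_t$ are independent and uniform within disjoint classes. Every irrelevant column has the same law as each $Z_t$, so Lemma~\ref{chain} again gives \eqref{last}. The average success probability is at most $0.15+1/4<1/2$.
\end{proof}

\subsection*{F. Proof of Corollary \ref{cor}}
The assumptions give $L_1\asymp(q/\phi)^{1/3}$ and $L_2\asymp\phi^{-1/2}\log R$, and both tend to infinity. Eventually $n\le p^\varepsilon\le p\exp(-CL^2\log L)$. The lower bounds follow from Theorem~\ref{general}.

For the upper bounds we use Theorem 1 of Raskutti, Wainwright and Yu (2010). For a Gaussian design with unit diagonal and our scaling, it states that with probability at least $1-c'e^{-cn}$, for absolute $c,c'>0$,
\[\|Xv\|\ge\tfrac14\|\Sigma^{1/2}v\|-9(\log p/n)^{1/2}\|v\|_1\quad\text{for all }v.\]
With probability tending to one, we also have $\|y\|\le2R$, and all column norms lie in $[1/2,2]$.

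Standardize each column as it is read. On the cone of (C.2), $\|v\|_1\le51\sqrt q\|v\|$. The sample size condition therefore gives (C.2) with $\phi/100$. It also gives (C.1), with the constant of Remark~\ref{bits}, for $h=1/6$ and $\delta=1/10$. Moreover $K=O(\log R)$ and $\|\beta\|_1\le R(q/\phi)^{1/2}$.

Apply Theorem~\ref{rand}(b), and Theorem~\ref{fixed} with $\rho=(\varepsilon/8)\log p$, stopping either procedure if it exceeds its bound. Since $\log n+\log R=o(\log p)$, Remark~\ref{bits} shows that they use $p^{o(1)}$ and $p^{\varepsilon/2+o(1)}$ bits, respectively. Their pass counts are the stated upper bounds. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Alon, N. and Maass, W. (1988). Meanders and their applications in lower bounds arguments. \emph{J. Comput. System Sci.} 37.

Beame, P., Saks, M., Sun, X. and Vee, E. (2003). Time-space trade-off lower bounds for randomized computation of decision problems. \emph{J. ACM} 50.

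Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A. and Tian, K. (2020). Acceleration with a ball optimization oracle. \emph{NeurIPS}.

Chakrabarti, A., Cormode, G. and McGregor, A. (2008). Robust lower bounds for communication and stream computation. \emph{STOC}.

Chen, Z., Luo, L. and Zhang, Z. (2017). Communication lower bounds for distributed convex optimization: partition data on features. \emph{AAAI}.

Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning. \emph{Ann. Statist.} 46.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.

Fercoq, O. and Richt\'arik, P. (2015). Accelerated, parallel, and proximal coordinate descent. \emph{SIAM J. Optim.} 25.

Gruntkowska, K., Li, H., Rane, A. and Richt\'arik, P. (2025). The ball-proximal (``broximal'') point method. Preprint.

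Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}.

Karmarkar, I., O'Carroll, L. and Sidford, A. (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

Kornowski, G. and Shamir, O. (2025). The oracle complexity of simplex-based matrix games. \emph{COLT}.

Lin, Q. and Xiao, L. (2015). An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. \emph{Comput. Optim. Appl.} 60.

Nesterov, Y. (2004). \emph{Introductory Lectures on Convex Optimization}. Kluwer.

Nesterov, Y. (2012). Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.} 22.

Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11.

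Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. \emph{COLT}.

Sun, R. and Ye, Y. (2021). Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Math. Program.} 185.

Tang, J., Golbabaee, M., Bach, F. and Davies, M. (2018). Structure-adaptive accelerated coordinate descent. Preprint.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. \emph{J. Amer. Statist. Assoc.} 104.

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.} 23.

Yang, Y., Zhu, J. and George, E. I. (2018). MSP: a multi-step screening procedure for sparse recovery. arXiv:1812.00331.

Zhang, N., Jiang, W. and Lan, Y. (2018). On the sure screening properties of iteratively sure independence screening algorithms. arXiv:1812.01367.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. \emph{Bernoulli} 19.
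\par\endgroup
\end{document}
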